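# A Short Proof of the Error Bound for Online Kernel Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online kernel sliced inverse regression estimates nonlinear dimension reduction directions from a data stream while storing only a dictionary of samples. Cui, Zhao, Xu and Cheng bounded the error of its operator estimate by a spectral perturbation argument. In this article, we give a short, self-contained proof of that bound. The dictionary stops changing at a finite time, so apart from finitely many terms the online estimate is ordinary sliced inverse regression on one finite-dimensional subspace. The rest follows from Chebyshev's inequality and two algebraic identities. The proof covers every threshold and also identifies the limit of the estimate. Like the original argument, it uses a finite dictionary and lets the constants depend on the threshold. Two examples show that the bound is false if either convention is dropped.

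**Keywords.** kernel sliced inverse regression, online learning, approximate linear dependence, error bound

## 1 Introduction

Sufficient dimension reduction replaces a high-dimensional predictor by a few statistics that keep its information about a response. Li [6] introduced sliced inverse regression (SIR) to find linear statistics of this kind. Wu [8] obtained nonlinear ones by running SIR in the feature space of a kernel, a method known as kernel sliced inverse regression (KSIR). Its target is the operator $\mathbf T=\Sigma^{-1}\Gamma$, where $\Sigma$ is the covariance of the features and $\Gamma$ is the covariance of their conditional mean given the response.

In infinite dimensions $\Sigma^{-1}$ is unbounded, and the estimate has to be stabilized. Ferré and Yao [5] and Chen et al. [1] studied truncation for functional SIR. Wu et al. [9] proved consistency of regularized KSIR, and Choi et al. [2] sharpened the rates for the related generalized SIR. For streaming data, Engel et al. [4] proposed the approximate linear dependence (ALD) condition, which stores a sample only when the stored samples approximate it poorly. They showed that the resulting dictionary is finite on a compact input space. Sun et al. [7] studied its growth without compactness.

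Cui et al. [3] combined KSIR with the ALD condition to obtain online KSIR (OKSIR). Their main result, Theorem 2 of [3], concerns the estimate $\widetilde{\mathbf T}_t$ built from $t$ samples with threshold $\nu$. It states that for every $\epsilon>0$ there are positive constants $t_0,\delta,C_1,C_2,M_0$ such that

$$
\Pr\Big(\|\widetilde{\mathbf T}_t-\mathbf T\|>\frac{\delta}{\sqrt t}+\frac{C_1}{t}+C_2(M_0\sqrt\nu+\nu)\Big)<\epsilon\qquad\text{for all }t>t_0. \tag{1}
$$

Their proof is the only one we know. It derives concentration inequalities for two online covariance operators, expands $\Gamma$ in its eigenvectors, and controls the inverse of the online covariance by an eigenvalue perturbation inequality.

In this article, we prove (1) by working on the span $V$ of the final dictionary. The main difficulty is the inverse. At a fixed threshold the online covariance need not approach $\Sigma$, but it does approach the compression of $\Sigma$ to $V$, which is a positive definite matrix. No spectral expansion or comparison with the eigenvalues of $\Sigma$ is then needed. A second difficulty is that $V$ depends on the whole stream. This causes no trouble, because compressing an operator never increases its norm, whichever subspace is used.

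Two conventions are used in the proof in [3] without appearing in its Theorem 2, and we make them explicit. First, the dictionary is finite, which [3, Lemma 1] obtains from a continuous kernel on a compact input space. Second, the constants may depend on $\nu$. In [3, Appendix A.3] they contain the reciprocal of the $k$-th eigenvalue of $\Sigma$, where $k$ is the size of the dictionary.

Several ingredients are borrowed, although we prove all that we use. The packing argument for finiteness is from [4, Theorem 3.1]. The argument that $\mathbf T$ is well defined goes back to [6], with a kernel version in [9]. Separating estimation error from projection error is standard in Galerkin methods and in truncated SIR [1, 5]. Remark 2 of [3] informally attributes the term $C_1/t$ to the dictionary reaching its final size, and our proof is built on that observation.

Section 2 recalls KSIR and the ALD condition. Section 3 states the error bound, Section 4 gives the two examples, and Section 5 concludes. The proofs are in Appendix A.

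## 2 KSIR and the Online Dictionary

### 2.1 Review of KSIR

Let $(\mathbf x_i,y_i)$, $i\ge1$, be independent copies of $(\mathbf x,y)\in\mathcal X\times\mathbb R$. A Mercer kernel $k$ gives a map $\phi$ from $\mathcal X$ into a separable Hilbert space $\mathcal H$, with $\langle\phi(\mathbf x),\phi(\mathbf z)\rangle=k(\mathbf x,\mathbf z)$. We write $\phi=\phi(\mathbf x)$, $\phi_i=\phi(\mathbf x_i)$ and $(u\otimes v)w=\langle v,w\rangle u$. Operators carry the operator norm, and all inverses are Moore–Penrose inverses.

The regression model is

$$
y=f(S,\varepsilon),\qquad S=(\langle\beta_1,\phi\rangle,\dots,\langle\beta_d,\phi\rangle)^\top,
$$

where $\beta_j\in\mathcal H$ and $\varepsilon$ is independent of $\mathbf x$. The hypotheses listed in Theorem 2 of [3] are the following.

**Condition 1.** For each $u\in\mathcal H$ there is $\mathbf b\in\mathbb R^d$ with $\mathbb E[\langle u,\phi\rangle\mid S]=\mathbf b^\top S$.

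**Assumption 1.** Each $k(\mathbf z,\cdot)$ is measurable, and $k(\mathbf x,\mathbf x)\le M$ almost surely.

As in [3, Section 3.3], we take $\mathbb E\phi=0$ and define

$$
\Sigma=\mathbb E[\phi\otimes\phi],\qquad \Gamma=\operatorname{cov}(\mathbb E[\phi\mid y]),\qquad \mathbf T=\Sigma^{-1}\Gamma .
$$

The component of $\phi$ in $\ker\Sigma$ has second moment zero. We may therefore replace $\mathcal H$ by $(\ker\Sigma)^\perp$ and assume that $\langle\Sigma u,u\rangle>0$ for $u\ne0$. We exclude the trivial case $\Sigma=0$.

Fix slices $I_1,\dots,I_H$ of the range of $y$, discarding any of probability zero. Put $p_h=\Pr(y\in I_h)$ and $\psi_h=\mathbb E[\phi\mid y\in I_h]$. Let $n_{h,t}$ count the indices $i\le t$ with $y_i\in I_h$, and let $\psi_{h,t}$ be the mean of the corresponding $\phi_i$, or zero if there are none. The batch estimates and the sliced version of $\Gamma$ are

$$
\widehat\Sigma_t=\frac1t\sum_{i=1}^t\phi_i\otimes\phi_i,\qquad
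\widehat\Gamma_t=\sum_{h=1}^H\frac{n_{h,t}}t\,\psi_{h,t}\otimes\psi_{h,t},\qquad
\Gamma_H=\sum_{h=1}^Hp_h\,\psi_h\otimes\psi_h .
$$

We do not assume that $\Gamma_H=\Gamma$. The batch sampling error, which does not involve the dictionary, is

$$
Z_t=\|\widehat\Sigma_t-\Sigma\|+\|\widehat\Gamma_t-\Gamma_H\| .
$$

### 2.2 The ALD Condition

Fix $\nu>0$. The dictionary starts with $\phi_1$. Let $V_t$ be its span after step $t$, and let $P_t$ be the orthogonal projection onto $V_t$. For $t\ge2$, the feature $\phi_t$ joins the dictionary exactly when $\operatorname{dist}(\phi_t,V_{t-1})^2>\nu$. In either case OKSIR replaces $\phi_t$ by $\widetilde\phi_t=P_t\phi_t$, and

$$
\|\phi_t-P_t\phi_t\|\le\sqrt\nu. \tag{2}
$$

Using $\widetilde\phi_i$ in place of $\phi_i$ in the batch formulas defines $\widetilde\psi_{h,t}$, $\widetilde\Sigma_t$ and $\widetilde\Gamma_t$. The online estimate is $\widetilde{\mathbf T}_t=\widetilde\Sigma_t^{-1}\widetilde\Gamma_t$.

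## 3 Error Bound for the OKSIR Method

### 3.1 Properties of the Online Estimate

We first state the hypothesis under which [3] obtains a finite dictionary. It serves only that purpose here, so the results below hold whenever the dictionary is almost surely finite.

**Assumption 2.** The space $\mathcal X$ is compact and $k$ is continuous.

**Lemma 1.** *Under Assumptions 1 and 2, almost surely there is a first time $\tau<\infty$ from which $V_t$ equals a fixed space $V$. Let $P$ be the orthogonal projection onto $V$, and put $\Sigma_V=P\Sigma P$ and $\Gamma_V=P\Gamma_HP$. Then, for every $t$,*

$$
\|\widetilde\Sigma_t-\Sigma_V\|+\|\widetilde\Gamma_t-\Gamma_V\|\le R_t:=Z_t+\frac{4M\tau}{t}.
$$

Since $V$ has finite dimension,

$$
\lambda=\min\{\langle\Sigma u,u\rangle: u\in V,\ \|u\|=1\}
$$

is positive. If $V=\{0\}$, set $\lambda=\|\Sigma\|$. Put $Q=I-P$ and $\mathbf T_\infty=\Sigma_V^{-1}\Gamma_V$. Thus $\mathbf T_\infty$ is the population SIR operator on $V$. The objects $\tau$, $\lambda$, $Q$ and $\mathbf T_\infty$ are random, but they do not depend on $t$.

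**Theorem 1.** *Suppose that Condition 1 and Assumptions 1 and 2 hold, and put $M_0=\sqrt M$. For every $\nu>0$ and $\epsilon>0$ there are $t_0,\delta,C_1,C_2>0$ for which (1) holds. More precisely, almost surely,*

$$
\|\widetilde{\mathbf T}_t-\mathbf T_\infty\|\le\frac2\lambda\Big(1+\frac M\lambda\Big)R_t\qquad\text{whenever }R_t\le\frac\lambda2, \tag{3}
$$

$$
\|\mathbf T_\infty-\mathbf T\|\le\frac{(1+\|\mathbf T\|)\sqrt{M\nu}+\|\Gamma_H-\Gamma\|}{\lambda}+\|Q\mathbf T\|. \tag{4}
$$

Appendices A.1–A.3 contain the complete proof.

**Remark 1.** The three terms of (1) come from the sampling error $Z_t$, the samples seen before time $\tau$, and the limiting error $\mathbf T_\infty-\mathbf T$. For (1) alone it is enough that the limiting error is finite. Inequality (4) shows what enters $C_2$. By (3),

$$
\|\widetilde{\mathbf T}_t-\mathbf T\|=\|\mathbf T_\infty-\mathbf T\|+O_p(t^{-1/2}),
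$$

so passing through $\mathbf T_\infty$ loses nothing in the limit.

**Remark 2.** The proof avoids three steps of the appendix of [3] that do not hold in general.

1. That argument uses $\widetilde\Sigma_t^{-1}\widetilde\Sigma_t=I$, whereas the product is $P_t$. The difference is the source of the term $\|Q\mathbf T\|$ in (4).
2. It needs $\|\widetilde\Sigma_t-\Sigma\|\le\omega_k/2$, where $\omega_1\ge\omega_2\ge\cdots$ are the eigenvalues of $\Sigma$ and $k=\operatorname{rank}\widetilde\Sigma_t$. The left side is at least $\omega_{k+1}$, so this fails whenever $\omega_{k+1}>\omega_k/2$.
3. It treats $\widehat\Gamma_t$ as consistent for $\Gamma$, whereas with fixed slices the limit is $\Gamma_H$.

In finite dimensions, the same estimates give constants that are free of the threshold.

**Corollary 1.** *In Theorem 1, suppose also that $\Gamma_H=\Gamma$ and $\dim\mathcal H<\infty$, and let $\omega>0$ be the least eigenvalue of $\Sigma$. Then (1) holds with $C_2=(1+\|\mathbf T\|)/\omega$ and with $\delta$ independent of $\nu$. For $\nu\le\omega/2$, we have $\mathbf T_\infty=\mathbf T$ almost surely, and $C_1$ and $t_0$ can also be chosen independently of $\nu$.*

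### 3.2 Centering by the Sample Mean

Let $\bar\phi_t=t^{-1}\sum_{i\le t}\widetilde\phi_i\in V$. Centering the $\widetilde\phi_i$ at $\bar\phi_t$ subtracts $\bar\phi_t\otimes\bar\phi_t$ from both $\widetilde\Sigma_t$ and $\widetilde\Gamma_t$. Since $\widetilde\phi_i=P\phi_i$ for $i\ge\tau$,

$$
\|\bar\phi_t\|\le\Big\|\frac1t\sum_{i=1}^t\phi_i\Big\|+\frac{\tau\sqrt M}{t}=O_p(t^{-1/2}).
$$

Lemma 1 and Theorem 1 therefore hold for the centered estimate, by the same proof, with $Z_t+2\|\bar\phi_t\|^2$ in place of $Z_t$.

## 4 Examples

In both examples, $e_0,e_1,\dots$ are orthonormal, $s$ is a uniform random sign, and $J$ is independent of $s$ with $\Pr(J=j)=1/(j(j+1))$ for $j\ge1$. The response takes the values $\pm1$ and each value has its own slice, so $\Gamma_H=\Gamma$. The kernel is the inner product of the features.

### 4.1 Dependence of the Constants on the Threshold

For $j\ge1$, put $u_j=e_0+2^{-j}(e_j-e_0/j)$. On the compact set $\mathcal X=\{\pm1\}\cup\{\pm(1+2^{-j}):j\ge1\}$, define a continuous feature map by

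$$
\phi(\pm1)=\pm e_0,\qquad \phi(\pm(1+2^{-j}))=\pm u_j .
$$

Let $\mathbf x=s(1+2^{-J})$ and $y=s$.

The vector $\beta=e_0+\sum_{j\ge1}e_j/j$ satisfies $\langle\beta,u_j\rangle=1$ for all $j$. Hence $S=\langle\beta,\phi\rangle=s$ and $\mathbb E[\phi\mid S]=S\bar u$, where $\bar u=\mathbb Eu_J$. All hypotheses of Theorem 1 hold. The $u_j$ span a dense subspace, so $\Sigma$ is injective. From $\Sigma\beta=\bar u$ and $\Gamma=\bar u\otimes\bar u$ we get $\mathbf T=\beta\otimes\bar u$. Also $\|\bar u\|\ge\langle\bar u,e_0\rangle\ge1/2$.

Take $\nu=4^{1-n}$ with $n\ge1$. For $j,l>n$ we have $\|u_j-u_l\|\le\sqrt2\cdot2^{-n}<\sqrt\nu$, so the dictionary contains at most one index above $n$. Some $j\in\{n+1,n+2\}$ is therefore absent, and $e_j\perp V$. The range of $\widetilde{\mathbf T}_t$ lies in $V$, so for every $t$,

$$
\|\widetilde{\mathbf T}_t-\mathbf T\|\ge\|\mathbf T^*e_j\|=\frac{\|\bar u\|}{j}\ge\frac1{2n+4}.
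$$

This lower bound has order $1/\log(1/\nu)$. Thus (1) cannot hold with $C_2$ and $M_0$ both independent of $\nu$.

### 4.2 An Infinite Dictionary

Let $\mathcal X=\mathbb Z\setminus\{0\}$, $\phi(\pm j)=\pm e_j$ and $\mathbf x=sJ$. Let $y=s$ if $J=1$, and let $y$ be an independent uniform sign otherwise. With $\beta=e_1$ we have $\mathbb E[\phi\mid S]=Se_1$, so Condition 1 and Assumption 1 hold. Moreover, $\mathbb E[\phi\mid y]=ye_1/2$ and $\mathbf T=\tfrac12e_1\otimes e_1$.

Take $\nu<1$. Every new value of $J$ enters the dictionary, so $\widetilde\phi_i=\phi_i$ and $\widetilde\Sigma_t$ is diagonal. Suppose that $j$ occurs exactly once among $J_1,\dots,J_t$, with its response in slice $h$. Then $\widetilde\Sigma_te_j=e_j/t$ and $|\langle\psi_{h,t},e_j\rangle|=1/n_{h,t}$, while the other slice mean is orthogonal to $e_j$. It follows that

$$
|\langle\widetilde{\mathbf T}_te_1,e_j\rangle|=|\langle\psi_{h,t},e_1\rangle|.
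$$

If $N_t$ values occur exactly once, then $\|\widetilde{\mathbf T}_t\|\ge\sqrt{N_t}\,\min_h|\langle\psi_{h,t},e_1\rangle|$. The minimum tends to $1/2$ by the law of large numbers.

Put $n=\lceil t^{3/4}\rceil$. The number of $i\le t$ with $J_i>n$ is binomial with mean $t/(n+1)\to\infty$. The probability that two of these $J_i$ coincide is at most $t^2\sum_{j>n}j^{-4}\le t^{-1/4}$. Hence $N_t\to\infty$ and $\|\widetilde{\mathbf T}_t-\mathbf T\|\to\infty$ in probability. Under Condition 1 and Assumption 1 alone, (1) can therefore fail for every choice of constants.

## 5 Conclusions

We have derived the error bound for OKSIR from the fact that its dictionary is eventually constant. The online estimate converges at rate $t^{-1/2}$ to the population SIR operator on the final dictionary span, and one identity bounds the distance from that operator to $\mathbf T$. The argument needs neither a small threshold nor a spectral gap. The examples show that, in general, the finiteness of the dictionary and the dependence of the constants on the threshold cannot be dropped.

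## Appendix A

### A.1 Preliminaries

If $\|u\|,\|v\|\le\sqrt M$, then $u\otimes u-v\otimes v=(u-v)\otimes u+v\otimes(u-v)$ gives

$$
\|u\otimes u-v\otimes v\|\le2\sqrt M\,\|u-v\|. \tag{5}
$$

All features, slice means and their projections have norm at most $\sqrt M$ almost surely.

*The sampling error satisfies $Z_t=O_p(t^{-1/2})$.* Each of $\widehat\Sigma_t$, $n_{h,t}/t$ and $(n_{h,t}/t)\psi_{h,t}$ is an average of $t$ bounded i.i.d. elements of a Hilbert space. For $\widehat\Sigma_t$ this is the space of Hilbert–Schmidt operators, whose norm dominates the operator norm. By Chebyshev's inequality, each average is within $O_p(t^{-1/2})$ of its mean. Since $p_h>0$, also $\|\psi_{h,t}-\psi_h\|=O_p(t^{-1/2})$, and (5) gives the claim.

*The operator $\mathbf T$ is bounded and $\Sigma\mathbf T=\Gamma$.* Let $u$ be orthogonal to $\Sigma\beta_1,\dots,\Sigma\beta_d$, and take $\mathbf b$ from Condition 1. Then

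$$
\mathbb E(\mathbf b^\top S)^2=\mathbb E[\langle u,\phi\rangle\,\mathbf b^\top S]=\sum_jb_j\langle u,\Sigma\beta_j\rangle=0 .
$$

Thus $\mathbb E[\langle u,\phi\rangle\mid S,\varepsilon]=\mathbf b^\top S=0$. Since $y$ is a function of $(S,\varepsilon)$, we get $\mathbb E[\langle u,\phi\rangle\mid y]=0$, and so $\Gamma u=0$. Being self-adjoint, $\Gamma$ maps into $\operatorname{span}(\Sigma\beta_1,\dots,\Sigma\beta_d)$. On this finite-dimensional space $\Sigma^{-1}$ is defined and bounded.

### A.2 Proof of Lemma 1

Continuity of $k$ makes $\phi$ continuous, so $\phi(\mathcal X)$ is compact. The dictionary features lie in this set and are pairwise more than $\sqrt\nu$ apart. There are therefore finitely many of them, and $\tau<\infty$.

The vector $P\phi_i-\widetilde\phi_i=(P-P_i)\phi_i$ has norm at most $\sqrt M$ and vanishes for $i\ge\tau$. Applying (5) to the features and to the slice means, we obtain

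$$
\max\big\{\|\widetilde\Sigma_t-P\widehat\Sigma_tP\|,\ \|\widetilde\Gamma_t-P\widehat\Gamma_tP\|\big\}
\le\frac{2\sqrt M}{t}\sum_{i=1}^t\|P\phi_i-\widetilde\phi_i\|\le\frac{2M\tau}{t}.
$$

Since $\|P(\widehat\Sigma_t-\Sigma)P\|+\|P(\widehat\Gamma_t-\Gamma_H)P\|\le Z_t$, the lemma follows. ∎

### A.3 Proof of Theorem 1

Suppose that $R_t\le\lambda/2$. The self-adjoint operator $\widetilde\Sigma_t$ vanishes on $V^\perp$, and Lemma 1 gives $\langle\widetilde\Sigma_tu,u\rangle\ge\lambda/2$ for unit vectors $u\in V$. Hence $\widetilde\Sigma_t^{-1}\widetilde\Sigma_t=P$ and $\|\widetilde\Sigma_t^{-1}\|\le2/\lambda$. Since $P\mathbf T_\infty=\mathbf T_\infty$ and $\Sigma_V\mathbf T_\infty=\Gamma_V$,

$$
\widetilde{\mathbf T}_t-\mathbf T_\infty=\widetilde\Sigma_t^{-1}\big[(\widetilde\Gamma_t-\Gamma_V)-(\widetilde\Sigma_t-\Sigma_V)\mathbf T_\infty\big].
$$

Lemma 1 and $\|\mathbf T_\infty\|\le M/\lambda$ now give (3).

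Next, $\Sigma_V^{-1}\Gamma_HP=\mathbf T_\infty$, $\Sigma_V^{-1}\Sigma P=P$ and $\Sigma\mathbf T=\Gamma$, so

$$
\begin{aligned}
\mathbf T_\infty-\mathbf T&=\Sigma_V^{-1}\big[\Gamma_HP-\Sigma P\mathbf T\big]-Q\mathbf T\\
&=\Sigma_V^{-1}\big[(\Gamma_H-\Gamma)-\Gamma_HQ+\Sigma Q\mathbf T\big]-Q\mathbf T .
\end{aligned}
$$

By (2), $\|Q\phi_i\|\le\sqrt\nu$ for all $i$. Thus $\widehat\Sigma_tQ$ and $\widehat\Gamma_tQ$ have norm at most $\sqrt{M\nu}$ for all $t$. The same holds for $\Sigma Q$ and $\Gamma_HQ$, because $Z_t\to0$ almost surely along a subsequence. This proves (4).

Finally, let $L=2\lambda^{-1}(1+M/\lambda)$, and let $B$ be the right side of (4). The variables $L$, $\tau$, $B$ and $1/\lambda$ are almost surely finite and do not depend on $t$, while $\sqrt t\,Z_t$ is bounded in probability. We can therefore choose $\delta,C_1,C_2,t_0$ so that, for all $t>t_0$, each of the events

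$$
L\sqrt t\,Z_t>\delta,\qquad 4ML\tau>C_1,\qquad B>C_2(M_0\sqrt\nu+\nu),\qquad R_t>\lambda/2
$$

has probability less than $\epsilon/4$. Outside these events, adding (3) and (4) gives the bound in (1). ∎

### A.4 Proof of Corollary 1

Here $\lambda\ge\omega$, so $L\le2\omega^{-1}(1+M/\omega)$, and the choice of $\delta$ in A.3 does not involve $\nu$. If a unit vector $u$ is orthogonal to $V_t$, then (2) gives $|\langle u,\phi_i\rangle|\le\sqrt\nu$ for $i\le t$. Consequently,

$$
\omega\le\langle\Sigma u,u\rangle\le\nu+Z_t. \tag{6}
$$

Letting $Z_t\to0$ along a subsequence, we see that $Q\ne0$ forces $\nu\ge\omega$. Hence $\|Q\mathbf T\|\le\|\mathbf T\|\nu/\omega$, and

$$
B\le\frac{1+\|\mathbf T\|}{\omega}\,(M_0\sqrt\nu+\nu).
$$

If $\nu\le\omega/2$, then $Q=0$ and $\mathbf T_\infty=\mathbf T$. In this case (6) also gives $\Pr(\tau>t)\le\Pr(Z_t\ge\omega/2)$. The right side tends to zero and does not involve $\nu$, so $C_1$ and $t_0$ can be chosen independently of $\nu$. ∎
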